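\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Counting false alarms in conformal e-testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal e-values can be fed into the CUSUM procedure,
  or into the reverse Shiryaev--Roberts procedure,
  to monitor exchangeability.
  Vovk, Nouretdinov, and Gammerman showed that, with threshold $c$,
  the long-run frequency of false alarms is at most $1/c$ almost surely.
  This note gives a short self-contained proof.
  A one-step inequality bounds the exponential moments of the number of alarms
  by those of a binomial variable with success probability $1/c$,
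  and the Borel--Cantelli lemma does the rest.
  Run-length estimates, truncation, and martingale concentration are not needed.
\end{abstract}

\section{Introduction}

Conformal e-testing \cite{VNG} looks for evidence against exchangeability
in products of conformal e-values.
These products need not form a martingale,
and they can violate Ville's inequality.
The central validity result of the theory \cite[Propositions~5 and~6]{VNG}
says that they can nevertheless be used for change detection.
On exchangeable data,
the CUSUM and reverse Shiryaev--Roberts procedures with threshold $c$
raise alarms with upper limiting frequency at most $1/c$, almost surely.

The first version of this result is due to Vovk \cite{Vovk:2020},
who proved it in probability, for IID data and slightly different procedures.
He compared the alarms with those of a Shiryaev--Roberts procedure
\cite{Shiryaev,Roberts} run backwards in time,
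and then appealed to the proof of the corresponding result for martingales \cite{Vovk:2021}.
The only proof of the almost sure statement that we know of,
in \cite[Appendix~A]{VNG}, starts from the same comparison.
It goes on to study the waiting times between the backward alarms.
These are truncated,
their conditional means are bounded below using estimates from \cite[Sect.~8.5.2]{book},
and their sum is controlled by Hoeffding's inequality.
In forward time, the theory of e-detectors
gives bounds on the mean time to a false alarm \cite{Shin}
and on expected numbers of false alarms \cite[Appendix~F]{Ramdas}.

We keep the backward comparison of \cite{Vovk:2020,VNG}
and dispense with the analysis of waiting times.
In its place we use a potential function
that combines the number of backward alarms
with the current value of the Shiryaev--Roberts statistic.
The classical fact that this statistic gains at most one per step on average
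(see, e.g., \cite{Pollak})
then gives an exponential moment bound at once,
and we finish by Chernoff's method \cite{Chernoff}.
The potential and the resulting bound are the contribution of this note.

Section~\ref{sec:variables} defines conformal e-variables
and proves the one property of them that we need.
The validity result is stated and proved in Sect.~\ref{sec:validity},
using nothing beyond Markov's inequality and the Borel--Cantelli lemma.
In Sect.~\ref{sec:finite} we record what the proof says for a finite horizon,
and Sect.~\ref{sec:conclusion} compares it with the earlier proof.

\section{Conformal e-variables}
\label{sec:variables}

The observations $Z_1,Z_2,\dots$ are random elements
of an arbitrary measurable space $\mathbf{Z}$.
A \emph{nonconformity e-measure} assigns to each finite sequence $z_1,\dots,z_m$
scores $\alpha_i(z_1,\dots,z_m)\in[0,\infty)$, $i=1,\dots,m$.
The scores must be measurable,
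have average at most $1$,
and be \emph{equivariant}:
\[
  \alpha_i(z_{\pi(1)},\dots,z_{\pi(m)})
  =
  \alpha_{\pi(i)}(z_1,\dots,z_m)
\]
for all permutations $\pi$ of $\{1,\dots,m\}$.
We fix a nonconformity e-measure and define the \emph{conformal e-variables} by
\[
  E_n:=\alpha_n(Z_1,\dots,Z_n),
  \qquad
  n=1,2,\dots.
\]
They may vanish, and they need not be bounded uniformly in $n$.

Each $E_n$ has mean at most $1$ given the \emph{later} e-variables.
This is known \cite[Proposition~1]{VNG};
we prove it in the form in which it will be used.

\begin{proposition}\label{prop:swap}
  Let $Z_1,\dots,Z_N$ be exchangeable and $n\le N$.
  If $G$ is a nonnegative measurable function of $E_{n+1},\dots,E_N$
  (a constant when $n=N$),
  then $\E(GE_n)\le\E G$.
\end{proposition}

\begin{proof}
  Let $i\le n$.
  By equivariance, swapping $Z_i$ and $Z_n$
  preserves $E_{n+1},\dots,E_N$ and turns $E_n$ into $\alpha_i(Z_1,\dots,Z_n)$.
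  By exchangeability, therefore,
  $\E(GE_n)=\E(G\,\alpha_i(Z_1,\dots,Z_n))$.
  Now average over $i=1,\dots,n$.
\end{proof}

\section{False alarms: validity}
\label{sec:validity}

Fix a threshold $c>1$, and set $\tau_0:=0$ and $\min\emptyset:=\infty$.
The alarm times $\tau_1,\tau_2,\dots$ of the \emph{conformal CUSUM e-procedure},
which is modelled on Page's rule \cite{Page}, are
\begin{equation}\label{eq:CUSUM}
  \tau_k
  :=
  \min\Bigl\{
    n>\tau_{k-1}:
    \max_{\tau_{k-1}<i\le n} E_i\cdots E_n\ge c
  \Bigr\}.
\end{equation}
Those of the \emph{conformal reverse Shiryaev--Roberts e-procedure} are
\begin{equation}\label{eq:rSR}
  \tau_k
  :=
  \min\Bigl\{
    n>\tau_{k-1}:
    \max_{\tau_{k-1}<i\le n}\,\sum_{j=i}^n E_i\cdots E_j\ge c
  \Bigr\}.
\end{equation}
For either procedure, $A_N:=\max\{k:\tau_k\le N\}$ counts the alarms up to time $N$.
The next statement consists of Propositions~5 and~6 of \cite{VNG}.

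\begin{proposition}\label{prop:main}
  If $Z_1,Z_2,\dots$ are exchangeable,
  each of the procedures \eqref{eq:CUSUM} and \eqref{eq:rSR} satisfies
  \[
    \limsup_{N\to\infty}\frac{A_N}{N}\le\frac1c
    \qquad\text{a.s.}
  \]
\end{proposition}

We deduce it from an inequality for a fixed $N$.

\begin{proposition}\label{prop:moment}
  If $Z_1,\dots,Z_N$ are exchangeable,
  each of the procedures \eqref{eq:CUSUM} and \eqref{eq:rSR} satisfies,
  for all $t>0$,
  \begin{equation}\label{eq:moment}
    \E\bigl[(1+ct)^{A_N}\bigr]\le(1+t)^N.
  \end{equation}
\end{proposition}

\begin{proof}
  Run the Shiryaev--Roberts statistic $R$ backwards from time $N$,
  reset it whenever it reaches $c$,
  and let $B$ count the resets.
  That is, put $B_{N+1}:=R_{N+1}:=0$ and, for $n=N,\dots,1$,
  \[
    U_n:=E_n(1+R_{n+1}),
    \qquad
    (B_n,R_n):=
    \begin{cases}
      (B_{n+1},\,U_n) & \text{if $U_n<c$}\\
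      (B_{n+1}+1,\,0) & \text{if $U_n\ge c$}.
    \end{cases}
  \]
  Thus $0\le R_n<c$, and $B_n$ and $R_n$ are functions of $E_n,\dots,E_N$.

  For each alarm $\tau_k\le N$ of either procedure
  there is an $i\in\{\tau_{k-1}+1,\dots,\tau_k\}$ with
  \begin{equation}\label{eq:witness}
    E_i+E_iE_{i+1}+\dots+E_i\cdots E_{\tau_k}\ge c
  \end{equation}
  (for CUSUM the last term alone is at least $c$).
  One of the steps $i,\dots,\tau_k$ must be a reset:
  otherwise, unrolling $R_n=E_n(1+R_{n+1})$
  would make $R_i$ at least the left-hand side of \eqref{eq:witness},
  whereas $R_i<c$.
  These intervals are disjoint for different $k$, so $A_N\le B_1$.

  Now consider the potential
  \[
    W_n:=(1+ct)^{B_n}(1+tR_n).
  \]
  Whether or not step $n$ is a reset,
  \[
    W_n
    =
    (1+ct)^{B_{n+1}}\bigl(1+t\min(U_n,c)\bigr)
    \le
    (1+ct)^{B_{n+1}}\bigl(1+tE_n(1+R_{n+1})\bigr).
  \]
  Proposition~\ref{prop:swap}, with $G:=t(1+ct)^{B_{n+1}}(1+R_{n+1})$,
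  lets us replace $E_n$ by $1$ under the expectation:
  \begin{equation}\label{eq:step}
    \E W_n
    \le
    \E\bigl[(1+ct)^{B_{n+1}}(1+t+tR_{n+1})\bigr]
    \le
    (1+t)\,\E W_{n+1}.
  \end{equation}
  Since $W_{N+1}=1$ and $W_1\ge(1+ct)^{A_N}$, this proves \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  Let $a>1/c$ be rational.
  By \eqref{eq:moment} and Markov's inequality,
  \begin{equation}\label{eq:tail}
    \P(A_N\ge aN)
    \le
    \left(\frac{1+t}{(1+ct)^a}\right)^N.
  \end{equation}
  At $t=0$ the fraction has value $1$ and derivative $1-ac<0$,
  so it is less than $1$ for some $t>0$.
  By the Borel--Cantelli lemma,
  almost surely $A_N<aN$ for all large $N$.
  Let $a\downarrow1/c$.
\end{proof}

The choice of $W_n$ has a simple explanation.
Each completed cycle of the backward procedure contributes a factor of $1+ct$,
and the unfinished cycle gets partial credit, $1+tR_n$.
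The two amounts agree at the threshold,
so a reset only discards the overshoot.
The partial credit is linear in $R_n$,
so the mean of $E_n$ is all we need to know about it.

\section{False alarms: finite horizon}
\label{sec:finite}

The proof is now complete, and this section only collects by-products.
A binomial variable with parameters $N$ and $1/c$
satisfies \eqref{eq:moment} with equality.
Hence $A_N$ obeys the binomial Chernoff bound:
for $a\in(1/c,1)$, taking $t:=(a-1/c)/(1-a)$ in \eqref{eq:tail} gives
\[
  \P(A_N\ge aN)
  \le
  \exp\left(
    -N\left[a\ln(ac)+(1-a)\ln\frac{1-a}{1-1/c}\right]
  \right).
\]
Comparing the derivatives of the two sides of \eqref{eq:moment} at $t=0$
also gives $\E A_N\le N/c$.
Both bounds hold for every $N$
and need only $Z_1,\dots,Z_N$ to be exchangeable.
Non-asymptotic guarantees were asked for in \cite[Sect.~5]{Vovk:2020}.
The proof in \cite{VNG} does yield exponential decay,
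at a rate that depends on its truncation level.

The following example shows that neither $1/c$ in Proposition~\ref{prop:main}
nor the base $1+t$ in Proposition~\ref{prop:moment} can be lowered,
even for CUSUM.

\begin{example}
  Let the observations be IID and uniform on $[0,1]$.
  Set $\alpha_i(z_1,\dots,z_m):=c$ if $|\{j\le m:z_j\ge z_i\}|\le m/c$,
  and set it to $0$ otherwise.
  At most $m/c$ scores are nonzero, so this is a nonconformity e-measure.
  The sequential ranks $|\{j\le n:Z_j\ge Z_n\}|$, $n=1,\dots,N$,
  encode bijectively the $N!$ equally likely orderings of $Z_1,\dots,Z_N$;
  they are therefore independent, the $n$th being uniform on $\{1,\dots,n\}$.
  So the $E_n\in\{0,c\}$ are independent, and
  \[
    p_n:=\P(E_n=c)=\frac{\lfloor n/c\rfloor}{n}\to\frac1c.
  \]
  Both procedures raise an alarm exactly when $E_n=c$.
  Hence $A_N/N\to1/c$ a.s.\ by the strong law of large numbers, and
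  \[
    \Bigl(\E\bigl[(1+ct)^{A_N}\bigr]\Bigr)^{1/N}
    =
    \prod_{n=1}^N(1+ctp_n)^{1/N}
    \to
    1+t.
  \]
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Our proof and that of \cite[Appendix~A]{VNG}
both begin with the backward comparison and end with the Borel--Cantelli lemma.
In between, the one-step inequality \eqref{eq:step} replaces all of the following:
\begin{itemize}
\item
  the lower bound on the mean run length of the Shiryaev--Roberts procedure,
  quoted there from \cite[Proposition~8.13]{book};
\item
  a second backward procedure with alarms forced after $L$ steps,
  and the choice of $L$;
\item
  the division of its cycles into slow and fast ones,
  with the bound $c-c^2/L$ on their conditional mean length,
  which relies on \cite[Sect.~8.5.2]{book};
\item
  Hoeffding's inequality for martingales,
  applied along a sequence of stopping times.
\end{itemize}
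We also do without that proof's simplifying assumptions
that the $E_n$ are positive and have conditional mean exactly $1$.
Finally, the procedures enter only through \eqref{eq:witness},
so CUSUM needs no separate argument,
and the two procedures of \cite{Vovk:2020},
for which $i=\tau_{k-1}+1$, are covered as well.

The example in Sect.~\ref{sec:finite} uses all-or-nothing bets tuned to $c$.
A natural direction of further research is to find a potential adapted to CUSUM
that gives a smaller frequency of false alarms when the $E_n$ stay close to $1$.

\begin{thebibliography}{99}

\bibitem{Chernoff}
Herman Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis
  based on the sum of observations.
\newblock {\em Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{Page}
Ewan~S. Page.
\newblock Continuous inspection schemes.
\newblock {\em Biometrika}, 41:100--115, 1954.

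\bibitem{Pollak}
Moshe Pollak.
\newblock Average run lengths of an optimal method
  of detecting a change in distribution.
\newblock {\em Annals of Statistics}, 15:749--779, 1987.

\bibitem{Ramdas}
Aaditya Ramdas.
\newblock Universality of e-detectors for {ARL} control.
\newblock arXiv:2608.12660, August 2026.

\bibitem{Roberts}
S.~W. Roberts.
\newblock A comparison of some control chart procedures.
\newblock {\em Technometrics}, 8:411--430, 1966.

\bibitem{Shin}
Jaehyeok Shin, Aaditya Ramdas, and Alessandro Rinaldo.
\newblock E-detectors: a nonparametric framework for sequential change detection.
\newblock arXiv:2203.03532, 2022.

\bibitem{Shiryaev}
Albert~N. Shiryaev.
\newblock On optimum methods in quickest detection problems.
\newblock {\em Theory of Probability and Its Applications}, 8:22--46, 1963.

\bibitem{Vovk:2020}
Vladimir Vovk.
\newblock Conformal e-prediction for change detection.
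\newblock arXiv:2006.02329v1, June 2020.

\bibitem{Vovk:2021}
Vladimir Vovk.
\newblock Testing randomness online.
\newblock {\em Statistical Science}, 36:595--611, 2021.

\bibitem{book}
Vladimir Vovk, Alex Gammerman, and Glenn Shafer.
\newblock {\em Algorithmic Learning in a Random World}.
\newblock Springer, Cham, second edition, 2022.

\bibitem{VNG}
Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman.
\newblock Conformal e-testing.
\newblock arXiv:2006.02329v2, November 2024.

\end{thebibliography}
\end{document}
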